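# On the optimal width and depth of ReLU trunk networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step training method of Lee and Shin for deep operator networks (DeepONets) first fits the trunk network to output data given at $m$ sensors. They proved that a ReLU trunk with $2m$ hidden layers of width $2r+4$ can always match the best rank-$r$ approximation of the data. We determine how small such a trunk can be. For $m>r\ge2$ and any distinct sensors, the least width is $r$. At this width $9m/r+1$ hidden layers suffice, which for large $m$ is optimal up to an absolute constant. For every fixed width $w\ge\max\{r+1,3\}$, the least number of hidden layers is $(1+o(1))\,rm/w^2$, provided the sensors lie in a fixed dimension and the ratio of their largest to their smallest distance is $e^{o(m)}$. This covers uniform grids and random sensors with a bounded density on a bounded domain. Under these conditions a deep ReLU network thus interpolates arbitrary real labels with asymptotically one weight per stored number. The results concern the existence of parameters, whose magnitude is not controlled.

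## 1. Introduction

Neural networks are widely used as surrogates for solution operators of partial differential equations. DeepONets [12] are among the most common models. A trunk network produces basis functions on the output domain, and a branch network produces their coefficients. The error splits accordingly into trunk and branch parts [7, 9].

Lee and Shin [10] proposed to train the two networks one after the other. Their optimization analysis rests on a capacity theorem [10, Theorem 3.5]. On $m$ output sensors, a ReLU trunk with $2m$ hidden layers of width $2r+4$ attains the error of the best rank-$r$ approximation of the data matrix. This trunk has more than $8r^2m$ weights for large $m$, although $r$ basis functions take only $rm$ values at the sensors. We ask how far the width and the depth can be reduced.

The question is equivalent to interpolating arbitrary labels in $\mathbb R^r$, where earlier results leave two gaps. The first is the leading constant.

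- With one hidden layer, scalar labels and inputs in general position, about four weights per label suffice [2, 3].
- Yun, Sra and Jadbabaie [20] treat vector labels with two hidden layers whose widths satisfy $4\lfloor n_1/4\rfloor\lfloor n_2/(4r)\rfloor\ge m$, and give a deep version. This is again about four weights per number.
- Yang and Yang [19] interpolate $6W^2L$ real scalars with width $6W+2$ and depth $2L$, which is optimal in order.
- For one hidden layer, smooth activations and generic inputs, Madden and Thrampoulidis [13] come within a factor of about two of the parameter count.

Sublinear size is possible for labels from a finite set [14, 18] when the inputs are separated [17]. It is not possible for arbitrary real labels.

The second gap concerns narrow networks. The constructions of [20] need width at least $4r$. Much narrower networks are known to approximate and interpolate [6, 8, 15], and approximation rates in the depth have recently been obtained [21]. To our knowledge, the optimal depth for interpolation was not known at widths close to $r$, even in order, and the leading constant was not known at any width.

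This paper makes two contributions. The first is the optimal order at every width. For $m>r\ge2$, the least width is exactly $r$, and $9m/r+1$ hidden layers suffice there (Theorems 4.1 and 4.2). So the width in [10] can be halved while the depth is divided by a factor of order $r$.

The second and main contribution is the leading constant. Fix $r$, the sensor dimension and a width $w\ge\max\{r+1,3\}$. If the sensors are not exponentially clustered, the least number of hidden layers is
$$(1+o(1))\,\frac{rm}{w^2}\qquad(m\to\infty)$$
(Theorem 4.5). The lower bound is a dimension count. To meet it, almost every layer must store $w^2$ numbers, so not even one neuron per layer can be reserved for carrying the input or a partial result. We arrange the data in convex position. Each neuron then moves $w$ points of its own and acts linearly on all the others.

Section 2 states the problem, Section 3 describes the construction, and Section 4 gives the bounds. Examples and conclusions follow. The longer proofs are in the appendices.

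## 2. Problem Setup and Preliminaries

### 2.1. Deep Operator Networks

Let $\sigma(t)=\max\{t,0\}$. A network with $H$ hidden layers of width $w$ is a map
$$T_{H+1}\circ\sigma\circ T_H\circ\cdots\circ\sigma\circ T_1,$$
where each $T_\ell$ is affine and $T_1,\dots,T_H$ take values in $\mathbb R^w$. Narrower layers are included by padding with zeros. Layers can be added without changing the map, since $\sigma\circ\sigma=\sigma$.

A DeepONet has the form $\boldsymbol\phi(y;\mu)^\top\boldsymbol c(\boldsymbol f;\theta)$. The trunk $\boldsymbol\phi=(1,\phi_1,\dots,\phi_N)^\top$ consists of the constant function and the outputs of a network on $\mathbb R^{d_y}$. The branch $\boldsymbol c$ is a network from $\mathbb R^{m_x}$ to $\mathbb R^{N+1}$.

### 2.2. Training of the Trunk Network

Let $Y=\{y_1,\dots,y_m\}\subset\mathbb R^{d_y}$ be a set of $m\ge2$ distinct sensors. Let $\boldsymbol U\in\mathbb R^{m\times K}$ contain the sensor values of $K$ output functions. Write $\boldsymbol\Phi(\mu)$ for the matrix with rows $\boldsymbol\phi(y_i;\mu)^\top$, and $\boldsymbol C(\theta)$ for the matrix with columns $\boldsymbol c(\boldsymbol f_k;\theta)$. The training loss is $\|\boldsymbol\Phi(\mu)\boldsymbol C(\theta)-\boldsymbol U\|_F^2$.

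The first step of the method in [10] replaces $\boldsymbol C(\theta)$ by a free matrix $A$. The guarantee we study is that, for every $\boldsymbol U$, there are $\mu$ and $A$ with
$$\|\boldsymbol\Phi(\mu)A-\boldsymbol U\|_F^2\le\min_{\operatorname{rank}Z\le r}\|Z-\boldsymbol U\|_F^2.\tag{2.1}$$
Our $r$ corresponds to $\min\{N,\operatorname{rank}\boldsymbol U\}$ in [10].

**Definition 2.1.** Let $H^*(r,w;Y)$ be the least $H\ge1$ with the following property. For all labels $v_1,\dots,v_m\in\mathbb R^r$, some network with $H$ hidden layers of width $w$ maps each $y_i$ to $v_i$. Put $H^*=\infty$ if there is no such $H$.

**Proposition 2.2.** *Let $N,K\ge r$. A trunk with $H\ge1$ hidden layers of width $w$ satisfies (2.1) for every $\boldsymbol U$ if and only if $H\ge H^*(r,w;Y)$.*

*Proof.* Suppose $H\ge H^*$. Factor an optimal $Z$ as $VA_0$ with $V\in\mathbb R^{m\times r}$, and let $(\phi_1,\dots,\phi_r)$ interpolate the rows of $V$. Then $Z=\boldsymbol\Phi A$ for some $A$.

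Conversely, given $V\in\mathbb R^{m\times r}$, apply (2.1) to $\boldsymbol U=[V,0]$. This gives $V=\boldsymbol\Phi A_1$ for some $A_1$, which can be absorbed into the last affine map of the trunk. ∎

## 3. Method

Fix the width $w$. We say that a continuous map *costs $J$ layers* if, on each bounded set, it agrees with a network having at most $J$ hidden layers of width $w$. Affine maps cost nothing, and costs add under composition. The standard basis vectors are denoted by $e_1,e_2,\dots$.

### 3.1. Two Kinds of Layers

The first kind uses one spare neuron, as in [11, 16].

**Lemma 3.1.** *Let $1\le n\le w-1$. The following hold on $\mathbb R^n$.*

*(a) For $a\in\mathbb R^n$ and an affine function $\ell$, the map $x\mapsto x+\sigma(\ell(x))a$ costs one layer.*

*(b) Let $\Psi:\mathbb R\to\mathbb R^n$ be continuous and piecewise affine with $J$ knots, and let its $j$-th component be zero. Then $x\mapsto x+\Psi(x_j)$ costs $J$ layers.*

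*(c) Given distinct reals $t_1,\dots,t_J$ and arbitrary reals $s_1,\dots,s_J$, there is a function $\psi$ with $\psi(t_i)=s_i$, affine with nonzero slope near each $t_i$, such that replacing $x_j$ by $\psi(x_j)$ costs $J$ layers.*

*Proof.* On a bounded set, $x_j=\sigma(x_j+C)-C$ for large $C$. Hence $n$ neurons carry $x$ and one computes $\sigma(\ell(x))$, which proves (a). For (b), use (a) once for each knot. The coordinate $x_j$ never changes.

For (c), first translate so that every $t_i$ exceeds every target. Treat the $t_i$ in decreasing order. At the turn of $t_i$, choose $b<t_i$ above all targets and all other untreated points. Apply $t\mapsto t+a\sigma(t-b)$ with $a$ chosen to send $t_i$ to $s_i$. Its slope at $t_i$ is $(s_i-b)/(t_i-b)\ne0$, and it is the identity near the other current points. ∎

In (b), prescribing values at $J$ points takes at most $J$ knots. Prescribing affine pieces near $J$ points takes at most $2J$ knots. On a finite set, a step function with $J$ jumps can be matched with $2J$ knots.

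The second kind of layer uses no spare neuron.

**Lemma 3.2.** *Let $\ell_1,\dots,\ell_s$ be affine functions on $\mathbb R^w$, and let $q_1,\dots,q_s\in\mathbb R^w$ satisfy $\nabla\ell_i\cdot q_j=\delta_{ij}$. Then*
$$X\mapsto X-\sum_{j=1}^s\sigma(\ell_j(X))\,q_j\tag{3.1}$$
*costs one layer.*

*Proof.* Complete $\ell_1,\dots,\ell_s$ to an affine coordinate system with $w-s$ linear functionals that vanish on all $q_j$. The map replaces the coordinate $\ell_j$ by $\ell_j-\sigma(\ell_j)=-\sigma(-\ell_j)$ and keeps the other coordinates. Each coordinate takes one neuron. ∎

### 3.2. Addressing and Writing

Let $\Delta(Y)$ be the ratio of the largest to the smallest distance between distinct sensors. Let $J(Y,w)$ be the least cost of a map that takes $Y$ onto $\{0,\dots,m-1\}$, in any order.

**Lemma 3.3 (Addressing).** *There is an absolute constant $C$ such that, for $w\ge3$,*
$$J(Y,w)\le C\Big(\frac m{\sqrt{\log m}}+\log\Delta(Y)\Big).$$

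*Proof.* See Appendix A. ∎

The next lemma uses $k+1$ layers to move each of $kw^2$ points by its own small amount, while points stored lower down stay fixed. A *configuration* is a tuple $\boldsymbol x=(\boldsymbol x_0,\dots,\boldsymbol x_{B-1})$ of points of $\mathbb R^n$.

**Lemma 3.4 (Writing).** *Let $w\ge3$, $n=w-1$, $k\ge1$ and $B=kw^2$. There exist a configuration $\boldsymbol p$ whose points have distinct first coordinates, vectors $g_i\in\mathbb R^n$ with nonzero first coordinates, neighborhoods $\mathcal U$ of $\boldsymbol p$ and $\mathcal V$ of $0\in\mathbb R^B$, and a smooth map $\Gamma:\mathcal U\times\mathcal V\to(\mathbb R^n)^B$ with the following properties.*

*(i) $\Gamma(\boldsymbol x,0)=\boldsymbol x$, and $\dfrac{\partial\Gamma_i}{\partial h_j}(\boldsymbol p,0)=\delta_{ij}\,g_i$.*

*(ii) Let $\boldsymbol x\in\mathcal U$, and let $h\in\mathcal V$ have nonnegative entries. Then some map $\mathbb R^n\to\mathbb R^n$ of cost $k+1$ sends each $\boldsymbol x_i$ to $\Gamma_i(\boldsymbol x,h)$ and fixes $\boldsymbol x'_i-\tau e_n$ for all $\boldsymbol x'\in\mathcal U$, all $i$ and all $\tau\ge1$.*

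*Proof.* See Appendix B. ∎

### 3.3. Proposed Construction

For $w\ge\max\{r+1,3\}$, the trunk is assembled in three steps.

**Step 1.** Number the sensors and split them into batches of $B=kw^2$ points. Place the batches on translates of $\boldsymbol p$, one below another.

**Step 2.** Apply Lemma 3.4 to the top batch and move that batch to the bottom. Continue until each batch has been treated once. Perform $r$ such rounds, separated by shears that make the $r$ displacements of each point independent.

**Step 3.** Remove the reference positions of the points and magnify the displacements.

**Remark 3.5.** The writing layers number about $rm/w^2$. Every other operation either costs $O(1)$ layers per batch and round, or costs $O(B)$ layers and serves all batches at once. Taking $B\approx\sqrt m$ makes both overheads negligible.

## 4. Width and Depth Analysis

We begin with the lower bounds. The second is the standard dimension count, with one scaling symmetry removed for each neuron (see, e.g., [5]).

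**Theorem 4.1.** *If $w<r<m$, then $H^*(r,w;Y)=\infty$. For all $r$, $w$ and $Y$,*
$$H^*(r,w;Y)\ge1+\frac{r(m-w-1)-wd_y}{w^2}.\tag{4.1}$$

*Proof.* The outputs of a network of width $w$ lie in an affine subspace of dimension at most $w$. If $w<r$, they cannot include $r+1$ affinely independent labels.

For (4.1), proceed from the first layer to the last and rescale each neuron so that its incoming weights and bias form a unit vector. The scale is absorbed by its outgoing weights. A zero vector can be replaced by any unit vector after setting the outgoing weights to zero. The normalized parameters form a manifold of dimension
$$wd_y+(H-1)w^2+r(w+1).$$
The map from this manifold to the outputs on $Y$ is locally Lipschitz. Its image in $\mathbb R^{rm}$ has measure zero unless this dimension is at least $rm$. ∎

The next theorem holds for all distinct sensors and all labels, including degenerate ones.

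**Theorem 4.2.** *For $r\ge2$,*
$$H^*(r,r;Y)\le\frac{9m}r+1.\tag{4.2}$$
*For all $r\ge1$ and $w\ge\max\{r,2\}$,*
$$H^*(r,w;Y)\le576\,\frac{rm}{w^2}+2.\tag{4.3}$$
*If $r=1$, the constant $576$ can be replaced by $64$.*

*Proof.* See Appendix C. ∎

When $m\ge2(w+1+wd_y/r)$, the bound (4.1) is at least $1+rm/(2w^2)$. In this range $H^*$ therefore has order $1+rm/w^2$ for every $w\ge\max\{r,2\}$, with absolute constants.

For the leading constant we impose a weak condition on the sensors.

**Assumption 4.3 (Sensors).** The sets $Y=Y_m$ lie in a fixed space $\mathbb R^{d_y}$, and $\log\Delta(Y_m)=o(m)$ as $m\to\infty$.

**Example 4.4.** Uniform Cartesian grids in a cube satisfy the assumption. Independent samples from a bounded density on a bounded domain satisfy it almost surely. Indeed, the probability that two of the first $m$ samples lie within distance $m^{-4}$ is $O(m^{-2})$. The Borel–Cantelli lemma then gives $\Delta(Y_m)=O(m^4)$.

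We can now state the main theorem.

**Theorem 4.5.** *Let $r\ge1$ and $w\ge\max\{r+1,3\}$. For every set $Y$ of $m$ distinct sensors,*
$$H^*(r,w;Y)\le\frac{rm}{w^2}+16r\big(\sqrt m+w^2\big)+J(Y,w).\tag{4.4}$$
*If $r$ and $w$ are fixed and Assumption 4.3 holds, then*
$$\lim_{m\to\infty}\frac{w^2\,H^*(r,w;Y_m)}{rm}=1.\tag{4.5}$$

*Proof.* The bound (4.4) is proved in Appendix D. Under Assumption 4.3, Lemma 3.3 gives $J(Y_m,w)=o(m)$. Now (4.5) follows from (4.1) and (4.4). ∎

**Remark 4.6.** An affine map takes a uniform Cartesian grid onto $\{0,\dots,m-1\}$, so $J=0$ for grids. For fixed $r$, $w$ and $d_y$ we then have $H^*=rm/w^2+O(\sqrt m)$. On grids, (4.5) also remains valid for growing $r$ and $w$, as long as $\max\{r+1,3\}\le w=o(m^{1/4})$.

**Remark 4.7.** For arbitrary distinct sensors, Theorem 4.2 gives $J\le64m/w^2+2$. Thus, in fixed dimension and with no separation condition, all limit points of the ratio in (4.5) lie in $[1,1+64/r]$.

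Lee and Shin deduce zero training loss for overparameterized DeepONets [10, Theorem 3.6]. Applying Theorem 4.5 to both networks gives the optimal size.

**Corollary 4.8.** *Fix $r\le N$ and $w\ge\max\{r+1,3\}$. Let $m,K\to\infty$, and suppose that the $m$ sensors and the $K$ distinct inputs $\boldsymbol f_k\in\mathbb R^{m_x}$ each satisfy Assumption 4.3. Consider DeepONets whose hidden layers have width $w$. The least total number of hidden layers for which zero loss is attainable for every $\boldsymbol U$ of rank at most $r$ is*
$$(1+o(1))\,\frac{r(m+K)}{w^2}.$$

*Proof.* Write $\boldsymbol U=V_1V_2^\top$, where both factors have $r$ columns. Let $r$ trunk outputs interpolate the rows of $V_1$, and let the matching branch outputs interpolate the rows of $V_2$. Set the other branch outputs to zero. This gives zero loss.

Conversely, the matrices $\boldsymbol U=[V_1,0]$ and $\boldsymbol U=[V_2,0]^\top$ show, as in Proposition 2.2, that each architecture must interpolate all labels in $\mathbb R^r$. Apply (4.5) to each. ∎

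Such a DeepONet has $(1+o(1))\,r(m+K)$ weights, and about $1/w$ times as many biases. The matrices of rank $r$ form a manifold of dimension $r(m+K-r)$. The number of weights is therefore asymptotic to the dimension of the data.

## 5. Examples

The following numbers are evaluations of the bounds, not training experiments.

**The least width.** The third Darcy experiment in [10] has $m=541$, $d_y=2$ and hidden width $100$. To guarantee (2.1) with $r=100$, the theorem of [10] prescribes $1082$ hidden layers of width up to $204$. By (4.1) and (4.2), width $100$ suffices, and the least number of hidden layers at that width lies between $6$ and $49$.

**One additional neuron.** Take $r=50$ and a fine uniform grid. The trunk of [10] has about $21632\,m$ weights. At width $51$, Theorem 4.5 gives $(50+o(1))\,m$ weights.

**Scalar labels.** On a uniform grid of $m$ points, networks of width three interpolate all real labels with $m/9+O(\sqrt m)$ hidden layers. The constant $1/9$ cannot be lowered.

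## 6. Conclusions

For $m>r\ge2$, the rank-$r$ guarantee for the trunk holds down to width $r$ and fails below it. For large $m$, the least depth has order $1+rm/w^2$ at every admissible width. At fixed widths $w\ge\max\{r+1,3\}$, and under Assumption 4.3, it is asymptotic to $rm/w^2$.

We have not determined the leading constant for $w=r$, for $w=2$, or for exponentially clustered sensors. The constructions use exact real arithmetic and may need very large weights. Like the theorem they sharpen, they do not show that gradient methods find the parameters, or that the trunk is accurate between the sensors.

## Appendix A. Proof of Lemma 3.3

We project the sensors to a line and compress their range, as is also done in [14]. We then compute ranks by the classical device of tabulating all short patterns [1]. Only two coordinates are used, so Lemma 3.1 applies at width three.

**Projection.** Let $G$ be a standard Gaussian vector. For a unit vector $v$, each of the events $|G\cdot v|<m^{-2}$ and $|G\cdot v|>m$ has probability at most $m^{-2}$. There are fewer than $m^2/2$ pairs of sensors, so some $G$ avoids both events for all their directions. Hence an affine map takes the sensors to numbers $t_i\in[0,1]$ with gaps at least $\gamma=1/(m^3\Delta(Y))$.

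**Compression.** Put
$$s=\lceil\tfrac12\log_2m\rceil,\qquad R=\lceil m\sqrt s\rceil,\qquad\nu=\lceil\log_2(2/\gamma)\rceil.$$
For $\alpha\in[0,2^\nu R]$, let $u_i=\operatorname{dist}(\alpha t_i,2R\mathbb Z)\in[0,R]$. The fold $v\mapsto v-2\sigma(v-2^{j-1}R)$ maps $[0,2^jR]$ into $[0,2^{j-1}R]$ and preserves the distance to $2R\mathbb Z$. Applying the folds for $j=\nu,\dots,1$ produces $(t_i,u_i)$ from $(t_i,\alpha t_i)$ in $\nu$ layers.

Choose $\alpha$ uniformly at random. If $i\ne j$ and $|u_i-u_j|<1$, then one of the two numbers $\alpha|t_i\pm t_j|$ lies within distance $1$ of $2R\mathbb Z$. Each of them is uniform on an interval $[0,\Lambda]$ with $\Lambda\ge2^\nu R\gamma\ge2R$. So each has this property with probability at most $2/R$. Consequently some $\alpha$ gives at most $2m^2/R$ pairs with $|u_i-u_j|<1$.

Fix this $\alpha$ and mark one index in each such pair. The unmarked indices have distinct integer parts $\lfloor u_i\rfloor$. Move the marked $u_i$ to distinct unused integers in $\{0,\dots,R\}$ by adding narrow hat functions of $t$. This costs at most $6m^2/R$ layers. All the integer parts are now distinct, and we call them the *occupied cells*.

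**Ranking.** Divide the cells into at most $R/s+1$ consecutive blocks of length $s$. For block $b$, let $c(b)$ count the occupied cells in earlier blocks. Let $\pi(b)\in\{0,\dots,2^s-1\}$ encode which of its own cells are occupied.

Discard $t$. With $b=\lfloor u/s\rfloor$, apply
$$(u,0)\mapsto(u,b)\mapsto(u-sb+s\pi(b),\,b)\mapsto(u-sb+s\pi(b),\,c(b)).$$
By Lemma 3.1(b) and (c), this costs at most $4(R/s+1)$ layers on the data.

The first coordinate now lies in $[0,s2^s)$. Its integer part determines both the pattern of the block and the position of the cell in it. The number of earlier occupied cells in the same block is therefore a step function of this coordinate. Adding it to the second coordinate costs at most $2s2^s$ layers. The result is the rank of the cell, and the ranks fill $\{0,\dots,m-1\}$.

The total cost is at most
$$\nu+\frac{6m^2}R+4\Big(\frac Rs+1\Big)+2s2^s=O\Big(\log\Delta(Y)+\frac m{\sqrt{\log m}}\Big).\qquad∎$$

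## Appendix B. Proof of Lemma 3.4

Each neuron will correspond to a hyperplane through $w$ points, an idea that goes back to Baum [2]. We make all these hyperplanes supporting ones by lifting spheres to a paraboloid [4].

Write $x=(\xi,x_n)\in\mathbb R^n$ with $\xi\in\mathbb R^{n-1}$. Write points of $\mathbb R^w$ as $X=(\xi,x_n,s)$, and put $\zeta=(\xi,s)\in\mathbb R^n$. For a linear functional $\chi$ of $\xi$, define the lift
$$\widehat x=(\xi,x_n,|\chi(\xi)|).$$
It costs one layer, since $|\chi|=2\sigma(\chi)-\chi$. We begin with $\chi(\xi)=\xi_1$.

**The points.** In $\zeta$-space, consider the cone $\Sigma=\{(\xi,|\xi_1|)\}$. It contains the $n$ linearly independent vectors
$$(e_1,1),\qquad(-e_1,1),\qquad(e_1+e_j,1)\quad(2\le j\le n-1).$$
Their distances from $c^0=(0,\dots,0,3)$ are at most $\sqrt6$. Suppose $|c-c^0|<1/100$, and let $D(c)$ be the closed ball of radius $5/2$ about $c$. This ball contains the $n$ vectors in its interior, and it lies in the shell $0.49\le|\zeta|\le5.51$.

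Each of the $n$ rays from the origin through these vectors therefore meets $\partial D(c)$ twice. Take both intersection points on the first ray and one on each other ray. These $n+1=w$ points lie in $\Sigma$ and have $\xi_1\ne0$. They are affinely independent, because their affine hull contains the origin and a basis.

For $a=1,\dots,kw$, choose such a center $c_a$, and dilate the ball and its $w$ points by $12^a$. Call the resulting ball $D_a$, with center $C_a$ and radius $R_a$. The balls are pairwise disjoint, since $5.51<12\cdot0.49$.

Split the indices $a$ into $k$ families of size $w$. Choose the $c_a$ generically, so that within each family the centers $C_a$ are affinely independent and have distinct last coordinates.

We have obtained $B$ distinct points $\zeta_i=(\xi_i,|\chi(\xi_i)|)$, where $\xi_i$ now denotes the $\xi$-part of the $i$-th point. Let $I_a$ index the $w$ points on $\partial D_a$, and write $a(i)=a$ for $i\in I_a$. Define
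$$\boldsymbol p_i=(\xi_i,-|\zeta_i|^2),\qquad\ell_a(X)=x_n+2C_a\cdot\zeta+R_a^2-|C_a|^2.$$
Then $\ell_a(\widehat{\boldsymbol p}_i)=R_a^2-|\zeta_i-C_a|^2$. Hence
$$\ell_a(\widehat{\boldsymbol p}_i)=0\quad(i\in I_a),\qquad\ell_a(\widehat{\boldsymbol p}_i)<0\quad(i\notin I_a).\tag{B.1}$$

**The directions.** Within a family, the gradients of the $\ell_a$ form a basis of $\mathbb R^w$, because the centers are affinely independent. Let $q_a$ be the dual basis.

We claim that the $\xi$-part of $q_a$ is nonzero. Otherwise $q_a=(0,\eta,\rho)$, and $\eta+2\rho\,(C_{a'})_n=0$ for the other $w-1\ge2$ members $a'$ of the family. Their last coordinates are distinct, so $\eta=\rho=0$, which is impossible.

The vectors $\xi_i$ are distinct, since $\Sigma$ is a graph. After a generic invertible linear change of the variable $\xi$, the $\boldsymbol p_i$ thus have distinct first coordinates and every $q_a$ has a nonzero first coordinate. We transform $\chi$ and the $\ell_a$ accordingly. This preserves (B.1), the duality and the affine independence.

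**The map $\Gamma$.** For $(\boldsymbol x,h)$ near $(\boldsymbol p,0)$, let $\ell_a^{\boldsymbol x,h}$ be the affine function with $x_n$-coefficient $1$ that satisfies
$$\ell_a^{\boldsymbol x,h}(\widehat{\boldsymbol x}_i)=h_i\qquad(i\in I_a).$$
It exists and is unique because the $\zeta$-parts of these $w$ points are affinely independent. It depends smoothly on $(\boldsymbol x,h)$ because $\chi(\xi_i)\ne0$, and it equals $\ell_a$ at $(\boldsymbol p,0)$.

Let $q_a^{\boldsymbol x,h}$ be the corresponding dual bases within the families. Let $P:\mathbb R^w\to\mathbb R^n$ delete the coordinate $s$. Set
$$\Gamma_i(\boldsymbol x,h)=\boldsymbol x_i-h_i\,Pq_{a(i)}^{\boldsymbol x,h}.$$
Then (i) holds with $g_i=-Pq_{a(i)}$.

For (ii), apply the lift, then one layer (3.1) for each family, and then $P$. The cost is $k+1$. By (B.1) and continuity, we may choose $\mathcal U$ and $\mathcal V$ so that, whenever $i\notin I_a$, the function $\ell_a^{\boldsymbol x,h}$ is negative at both $\widehat{\boldsymbol x}_i$ and $\widehat{\boldsymbol x}_i-h_iq_{a(i)}^{\boldsymbol x,h}$. The $i$-th point is therefore moved only by the term $a(i)$. Since $h_i\ge0$, it ends at $\Gamma_i(\boldsymbol x,h)$.

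Shrinking the neighborhoods further, we also have $\ell_a^{\boldsymbol x,h}(\widehat{\boldsymbol x}'_i)<1$ for all $a$, all $i$ and all $\boldsymbol x'\in\mathcal U$. Subtracting $\tau e_n$ commutes with the lift and lowers each of these values by $\tau$. For $\tau\ge1$ they all become negative, so the point is fixed. ∎

## Appendix C. Proof of Theorem 4.2

Choose a linear functional $t$ that is injective on $Y$. It suffices to interpolate at the distinct numbers $t(y_i)$.

**Proof of (4.2).** Let $w=r\ge2$ and $s=\lfloor r/2\rfloor$. We build the network from its output backward. Write points of $\mathbb R^r$ as $(z,u)$ with $z\in\mathbb R^{r-1}$, and call $\{z=0\}$ the axis. After an invertible affine change of the output, one label is the origin and distinct labels have distinct $z$-parts.

We repeatedly replace $s$ label values by points on the axis. Let $E$ be the current set of label values. It will always contain the origin, and its points off the axis will have distinct $z$-parts.

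Suppose the $z$-parts of $E$ span a space of dimension at least $s$. Their convex hull then has at least $s+1$ vertices. Choose $s$ nonzero vertices $z_1,\dots,z_s$, belonging to labels $v_j=(z_j,u_j)$.

The linear functionals that strictly expose a given vertex form a nonempty open set. Since $s\le r-1$, we can choose linearly independent functionals $\lambda_j$ such that $\lambda_j(z_j)=1$ and $\lambda_j<1$ at every other $z$-part of $E$. Choose $\bar q_j$ with $\lambda_i(\bar q_j)=\delta_{ij}$. Take $M>0$ so large that the vectors $a_j=z_j+M\bar q_j$ are linearly independent.

The triangular system
$$a_i=-\sum_{j\le i}(i-j+1)f_j\qquad(i=1,\dots,s)$$
defines linearly independent vectors $f_j\in\mathbb R^{r-1}$. Choose linear functionals $\kappa_i$ with $\kappa_i(f_j)=\delta_{ij}$. Finally, take $\tau$ so large that all the functions
$$\ell_j(z,u)=\kappa_j(z)+u-\tau-j+1$$
are negative on $E$. Now apply Lemma 3.2 twice.

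1. The functions $\ell_j$ with directions $(f_j,0)$ give a layer that fixes $E$ and sends $(0,\tau+i)$ to $(a_i,\tau+i)$.
2. The functions $\lambda_j(z)-1$ with directions $(\bar q_j,(\tau+j-u_j)/M)$ give a second layer that fixes $E$. At $(a_i,\tau+i)$, the $i$-th function equals $M$ and the others are negative. This point is therefore sent to $v_i$.

At the cost of two final layers, we may thus replace each label $v_i$ by $(0,\tau+i)$. After at most $m/s$ such replacements, the $z$-parts span a space of dimension less than $s$. All labels then lie in a subspace of dimension at most $s$.

It remains to interpolate these labels. If $r=2$, then $s=1$ and Lemma 3.1(c) does so in $m$ layers. The total is at most $3m$.

If $r\ge3$, use the piecewise affine interpolant in $t$, which has at most $m$ knots. Carry $t$ and $s$ partial sums in $s+1$ neurons, and let each of the other $r-s-1\ge1$ neurons add one knot. The total number of layers is at most
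$$\frac{2m}s+\frac m{r-s-1}+1.$$
The coefficient of $m$ is $6/(r-1)\le9/r$ for odd $r\ge3$. It is $4/r+2/(r-2)\le8/r$ for even $r\ge4$. This proves (4.2).

**Proof of (4.3).** If $2\le r\le w<8r$, the bound follows from (4.2). If $r=1$ and $2\le w<8$, Lemma 3.1(c) gives $H^*\le m\le64m/w^2$.

For $w\ge8r$ the order is known [20], and we include a short version of that type of construction. Put $p=\lfloor w/4\rfloor\ge w/8$ and $q=\lfloor3w/(8r)\rfloor\ge w/(4r)$. Split the ordered sensors into blocks of at most $pq$ points. Split each block into at most $p$ consecutive groups of at most $q$ points. We carry $t$ and $r$ partial sums, and add the labels of one block in two layers.

Enclose the groups in disjoint intervals. The first layer computes $\sigma(t-b)$ for the endpoints $b$ of these intervals and for two further knots just outside the block. Linear combinations of these $2p+2$ or fewer neurons can equal any prescribed affine function on each interval and vanish at all sensors outside the block.

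On a group $t_1<\dots<t_{q'}$, arbitrary scalar values can be written as $\sum_j\alpha_j\sigma(t-t_{j-1})$ with $t_0=t_1-1$. Each term equals
$$\sigma\big(\alpha_j^+(t-t_{j-1})\big)-\sigma\big(\alpha_j^-(t-t_{j-1})\big).$$
Thus $2q$ neurons in the second layer produce one output coordinate on all groups at once.

The two layers have widths at most $2p+r+3\le w$ and $2qr+r+1\le w$. Hence $H^*\le2\lceil m/(pq)\rceil\le64rm/w^2+2$. ∎

## Appendix D. Proof of Theorem 4.5

It remains to prove (4.4). Let $n=w-1$, so that $n\ge\max\{r,2\}$, and put
$$k=\lceil\sqrt m/w^2\rceil,\qquad B=kw^2,\qquad T=\lceil m/B\rceil.$$
After $J(Y,w)$ layers, the sensors are the integers $0,\dots,m-1$. Write integers as $bB+i$ with $0\le b<T$ and $0\le i<B$. Denote their labels by $v_{b,i}\in\mathbb R^r$, and give unused integers the label zero.

Take $\boldsymbol p$, $g_i$, $\mathcal U$, $\mathcal V$ and $\Gamma$ from Lemma 3.4. We first reach an open set of outputs by the inverse function theorem, and at the end we rescale. These two devices are also used in [13].

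**One batch.** Let $p_{i,1}$ be the first coordinate of $\boldsymbol p_i$. Choose a piecewise affine function $\psi$, with at most $2B$ knots, such that $\psi(t)=t-p_{i,1}$ near each $p_{i,1}$. For $c=2,\dots,r$, define the shear
$$S_c(x)=x+\psi(x_1)e_c.$$
It costs $2B$ layers and commutes with translations along $e_n$. It fixes each $\boldsymbol p_i$, and its derivative there is $I+e_ce_1^\top$.

Shrink $\mathcal U$ so that it is bounded and the points of each of its configurations have distinct first coordinates. For $\boldsymbol h=(h^1,\dots,h^r)\in(\mathbb R^B)^r$ near zero, define
$$\boldsymbol x^1=\Gamma(\boldsymbol p,h^1),\qquad\boldsymbol x^c=\Gamma(S_c\boldsymbol x^{c-1},h^c)\quad(2\le c\le r),\tag{D.1}$$
where $S_c$ acts on each point. Let $F(\boldsymbol h)\in(\mathbb R^r)^B$ consist of the first $r$ coordinates of the points of $\boldsymbol x^r$.

By Lemma 3.4(i), the derivative at $\boldsymbol h=0$ is block diagonal in $i$, and
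$$\frac{\partial\boldsymbol x_i^r}{\partial h_i^c}=g_i+g_{i,1}(e_{c+1}+\dots+e_r)\qquad(c=1,\dots,r).$$
Since $g_{i,1}\ne0$, these vectors have the same span as $g_i,e_2,\dots,e_r$. Their first $r$ coordinates therefore form a basis of $\mathbb R^r$.

Hence $F$ is a diffeomorphism from an open neighborhood $\mathcal W$ of zero onto an open set. Take $\mathcal W$ so small that each $h^c$ lies in $\mathcal V$ and all configurations in (D.1), before and after the shears, lie in $\mathcal U$. Then
$$\mathcal O=F\big(\mathcal W\cap(0,\infty)^{rB}\big)$$
is open and nonempty. Fix $\boldsymbol z^*\in\mathcal O$. Also fix $M\ge1$ such that all coordinates of all configurations in $\mathcal U$ have absolute value less than $M/4$.

**Step 1: placement.** Start from $x=(bB+i)e_1$ and perform the following operations.

1. Add the step function $-M\lfloor x_1/B\rfloor$ to $x_n$.
2. Replace $x_1$ by $x_1+Bx_n/M=i$.
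3. Add coordinates $2,\dots,n$ of $\boldsymbol p_i$, as a function of $x_1=i$.
4. Send $x_1=i$ to $p_{i,1}$ by Lemma 3.1(c).

The cost is at most $2T+2B$. The point $(b,i)$ is now at $\boldsymbol p_i-bMe_n$. In general, we say that a batch has configuration $\boldsymbol x\in\mathcal U$ at *level* $j$ if its points are $\boldsymbol x_i-jMe_n$.

**Step 2: writing.** The levels $0,\dots,T-1$ can be rotated in six layers, without changing any configuration, as follows.

1. Add $M$ to $x_1$ where $x_n>-M/2$.
2. Subtract $TM$ from $x_n$ where $x_1>M/2$.
3. Subtract $M$ from $x_1$ where $x_n<-(T-\tfrac12)M$.
4. Translate all points by $Me_n$.

By the choice of $M$, each of the first three operations affects exactly the batch that started at level $0$. Each costs two layers by Lemma 3.1(b). That batch ends at level $T-1$, and every other batch rises by one level.

Let $\boldsymbol z_0,\dots,\boldsymbol z_{T-1}\in\mathcal O$ be arbitrary. Choose $\boldsymbol h_b\in\mathcal W$ with positive entries and $F(\boldsymbol h_b)=\boldsymbol z_b$. Perform rounds $c=1,\dots,r$. If $c\ge2$, begin the round by applying $S_c$ once, which acts on all batches. Then, for $b=0,\dots,T-1$, apply Lemma 3.4(ii) with $h=h_b^c$ to batch $b$, which is at level $0$, and rotate the levels.

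Each writing map fixes the other batches. So every batch follows (D.1) with its own parameters and returns to its original level after each round. The cost is $rT(k+7)+2(r-1)B$.

Keep only the first $r$ coordinates. The point $(b,i)$ is then at $\boldsymbol z_{b,i}$ if $r<n$, and at $\boldsymbol z_{b,i}-bMe_n$ if $r=n$.

**Step 3: reading.** Call the positions obtained when all $\boldsymbol z_b=\boldsymbol z^*$ the *reference positions*. We construct a map on $\mathbb R^r$ that sends each of them to zero. Recall that the first coordinates $z^*_{i,1}$ are distinct.

1. Subtract from coordinates $2,\dots,r$ a function of $x_1$ that equals $(z^*_{i,2},\dots,z^*_{i,r})$ near each $z^*_{i,1}$.
2. Send the $B$ values $z^*_{i,1}$ of $x_1$ to zero by Lemma 3.1(c).
3. If $r=n$, send the $T$ values $-bM$ of $x_n$ to zero in the same way.

The cost is at most $3B+T$. Near each reference position, this map is affine and invertible. For $\boldsymbol z_b$ close to $\boldsymbol z^*$, the output at $(b,i)$ is therefore
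$$A_{b,i}(\boldsymbol z_{b,i}-\boldsymbol z_i^*),$$
where the invertible matrices $A_{b,i}$ do not depend on the choice of the $\boldsymbol z_b$.

Now choose
$$\boldsymbol z_{b,i}=\boldsymbol z_i^*+\varepsilon A_{b,i}^{-1}v_{b,i}.$$
For small $\varepsilon>0$, each $\boldsymbol z_b$ lies in $\mathcal O$ and in the range where the preceding formula holds. The output at $(b,i)$ is then $\varepsilon v_{b,i}$. Multiplying by $1/\varepsilon$ gives every label exactly.

**The count.** The number of hidden layers is at most
$$J(Y,w)+rTk+(7r+3)T+(2r+3)B.$$
We have $Tk\le m/w^2+k$ and $B\le\sqrt m+w^2$. Both $k$ and $T$ are at most $\sqrt m+1$. The total is therefore at most
$$J(Y,w)+\frac{rm}{w^2}+16r\big(\sqrt m+w^2\big).\qquad∎$$
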